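# On the Non-Existence of Computable Weights for Linear Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wiklicky reduced Hilbert's tenth problem to the question whether the weights of a recurrent network can be set so that its output eventually falls silent. We ask which sets of real weights this task can single out. They are exactly the effectively analytic ($\Sigma^1_1$) sets, and a *linear* network with one threshold unit at the output already produces all of them. The loading problem is therefore $\Sigma^1_1$-complete, and so is not even arithmetical. With finitely many additional examples this holds for one fixed, fully connected linear architecture with all weights trainable. Some tasks can be loaded, but not with computable, or even hyperarithmetical, weights. If the threshold unit is changed at the single point where its input equals the threshold, the problem for linear networks drops to $\Sigma^0_2$-complete.

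## 1 THE NEURAL NETWORK MODEL

We use the networks of [Wiklicky, 1994]. They consist of synchronously updated $\Sigma$-units (sums), $\Pi$-units (products) and $\Theta$-units (preset rational thresholds). A connection carries either a *preset* rational weight or a *free* real weight. Different connections never share a free weight.

We call a network *linear* if its hidden units are $\Sigma$-units and its only other non-input unit is a $\Theta$-unit with threshold $0$ at the output. Its hidden state follows
$$h_0=0,\qquad h_{t+1}=Ah_t+B\,i_t,$$
where $i_t$ is the input vector, and its outputs are $\Theta(c\cdot h_t)$. Nothing nonlinear is fed back. The network is *fully trainable* if every entry of $A$, $B$ and $c$ is free.

Wiklicky does not specify what a $\Theta$-unit does when its input equals the threshold, and his proof does not depend on it. For us it will matter. Unless we say otherwise, the unit *fires at a tie*, so $\Theta(0)=1$.

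The task in his proof, which we call $T_0$, is the following. The input $1$ is presented once and followed by zeros, and the output must be $0$ for almost all $t$, that is, for all but finitely many $t$. For us a *task* is $T_0$, on one designated input line, together with a finite, possibly empty, list of *examples*. An example is a finite sequence of integer input vectors with the output required at its end.

## 2 THE MAIN RESULTS

**Decision 1 (Loading Problem)**

*INSTANCE: A network with preset and free weights, and a task.*

*QUESTION: Do some real values of the free weights realize the task?*

For the networks Wiklicky constructs, this is equivalent to Hilbert's tenth problem. Whenever one of them can be loaded, rational weights will do, and exhaustive search finds them. This leaves open whether a loadable task always has a solution that can be written down. More generally, what can a task force a weight to be?

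Say that a network *defines* $X\subseteq\mathbb R^d$ if $X$ is the set of values taken by its first $d$ free weights in the configurations realizing $T_0$. A *parametric recurrence* is a sequence of polynomials $u_t\in\mathbb Q[w]$, in finitely many variables $w$, that satisfies $u_{t+n}=\sum_{i=1}^nC_iu_{t+n-i}$ with fixed $C_i\in\mathbb Q[w]$. The class $\Sigma^1_1$ is recalled in Section 3.1.

**Theorem 1** *For $X\subseteq\mathbb R^d$ the following are equivalent.*

1. *$X$ is $\Sigma^1_1$.*
2. *$X=\{z:\text{for some real vector } w,\ u_t(z,w)>0\text{ for almost all }t\}$ for a parametric recurrence $u$.*
3. *$X$ is defined by a linear network with one input.*
4. *$X$ is defined by a network of $\Sigma$-, $\Pi$- and $\Theta$-units.*

**Theorem 2** *The loading problem is $\Sigma^1_1$-complete. It remains so in each of these cases:*

*(a) the task is $T_0$, and the network is a fixed linear one in which only one preset weight varies;*

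*(b) the network is a fixed fully trainable linear one, and only the examples vary.*

**Corollary 3** *There is a task that a fully trainable linear network can realize, but never with all weights hyperarithmetical. The same holds for $T_0$ and a linear network with some preset weights.*

Thus no algorithm can produce or converge to a solution of this one task, even with an oracle for all true sentences of arithmetic.

**Theorem 4** *If instead $\Theta(0)=0$, the loading problem for linear networks is $\Sigma^0_2$-complete, again in both cases (a) and (b). Every loadable task then has a solution computable from the halting problem.*

## 3 THE PROOF

Where Wiklicky stores one integer in a decay rate, we store an infinite sequence of integers in the frequency of an oscillator. The denominators $q_k$ of good rational approximations to a base frequency serve as addresses. One inequality forces them to grow quickly. A second reads the $k$-th stored integers at time $q_{k+1}+q_k$ and checks a diophantine condition on them. Consecutive checks are linked through the size of $q_{k+1}$, which both can see. Strictness of the inequalities makes the base frequency irrational, so the sequence of checks never ends.

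### 3.1 INFINITE CHAINS

A set $X\subseteq\mathbb R^d$ is $\Sigma^1_1$ if it is the projection of an effectively closed set $K\subseteq\mathbb R^d\times\mathbb N^{\mathbb N}$. This means that the complement of $K$ is the union of a computable sequence of sets $U_i\times[\tau_i]$, where $U_i$ is a rational open ball (possibly empty) and $[\tau_i]$ is the set of extensions of a finite sequence $\tau_i$.

We use three standard facts [Moschovakis, 2009, Chapters 3 and 4]. Projections of arithmetical sets along real coordinates are $\Sigma^1_1$. There are $\Sigma^1_1$-complete subsets of $\mathbb N$, and they are not arithmetical. The reals that are not hyperarithmetical form a non-empty $\Sigma^1_1$ set.

We also use the Davis–Putnam–Robinson–Matijasevich (DPRM) theorem: every recursively enumerable relation on $\mathbb N$ is a projection of the set of zeros, in natural numbers, of an integer polynomial [Davis, 1973].

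**Definition 1** Let $P(z,s,s',x)$ be a polynomial with rational coefficients. An *$\eta$-chain at* $z\in\mathbb R^d$ is a sequence $(s_k,x_k)_{k\ge1}$ in $\mathbb N\times\mathbb N^l$ with $|P(z,s_k,s_{k+1},x_k)|\le\eta$ for all $k$.

**Lemma 5** *(a) For every $\Sigma^1_1$ set $X\subseteq\mathbb R^d$ there is a $P$ with a $1$-chain at each $z\in X$ and no $3$-chain at any $z\notin X$.*

*(b) For every $\Sigma^0_2$ set $X\subseteq\mathbb N$ the same holds for $z\in\mathbb N$, with $1$-chains whose entries grow at most polynomially in $k$.*

*Proof.* (a) For $n\ge1$, call $(f,\zeta)\in\mathbb N^n\times\mathbb Q^d$ *allowed* if there is no $i\le n$ such that $f$ extends $\tau_i$ and $U_i$ contains the closed ball of radius $1/n$ about $\zeta$. Consider the following decidable relation between $s,s',n\in\mathbb N$ and $\xi,\xi'\in\mathbb N^d$: the number $s$ codes a sequence $f$ of length $n$, the number $s'$ codes an extension of $f$ by one term, and $(f,(\xi-\xi')/(dn))$ is allowed. Let $D$ be a polynomial for it given by DPRM, and put
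$$P=4D^2+|nz-(\xi-\xi')/d|^2 .$$
Here $x$ collects all integer variables other than $s,s'$.

If $(z,f)\in K$, the initial segments of $f$ and the coordinatewise choice $\xi-\xi'=\lfloor dnz\rfloor$ give a $1$-chain. Conversely, $D$ vanishes along a $3$-chain. We obtain $f\in\mathbb N^{\mathbb N}$ and points $\zeta_n\to z$ with $(f|n,\zeta_n)$ allowed for almost all $n$. Hence $(z,f)$ lies in no $U_i\times[\tau_i]$.

(b) By DPRM, $X=\{z:\exists e\,\forall\xi\ D(z,e,\xi)\ne0\}$ for some integer polynomial $D$. Let $\kappa$ denote Cantor's polynomial bijections from tuples to $\mathbb N$. Take for $P$ four times the sum of the squares of
$$s-\kappa(e,n),\qquad s'-\kappa(e,n+1),\qquad n-\kappa(\xi_0,\xi),\qquad D(z,e,\xi)^2-1-\xi_0' ,$$
where $\xi_0,\xi_0'$ are further variables. For $z\in\mathbb N$, all four expressions vanish along a $3$-chain. So $e$ is constant and $n$ runs through almost all natural numbers. Because of the dummy variable $\xi_0$, every $\xi$ occurs, and thus $z\in X$. If $z\in X$, taking $n=k$ gives a $0$-chain of polynomial growth. ∎

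### 3.2 THE NETWORK ARCHITECTURES

We turn a parametric recurrence into a network in two ways. Both lemmas also hold for $\Theta(0)=0$, with the same proofs, if $u_t(w)>0$ is replaced by $u_t(w)\ge0$.

**Lemma 6** *For every parametric recurrence $u_t(w)$ there is a linear network with one input and free weights $(w,w')$ with the following property. A value of $w$ extends to a configuration realizing $T_0$ if and only if $u_t(w)>0$ for almost all $t$.*

*Proof.* The input pulse sets a rational initial state, from which we count time. A *signal* is a rational linear form in the activations. We construct finitely many signals that are to be eventually positive, and then merge them.

First we allow shared weights. Write $u_t(w)$ as a coordinate of $W(w)^{t+1}e_0$, where $e_0$ is a unit vector and $W$ is the companion matrix extended by a coordinate that injects the initial values. Replace each term of each entry of $W$ by a path of one common, sufficiently large length $\ell$. The path carries the variables of the term, then ones, and last the rational coefficient. Some unit now shows $u_t(w)$ at time $\ell(t+1)$, and $0$ at times not divisible by $\ell$. Our first signal is this activation plus a periodic signal, which is $0$ at multiples of $\ell$ and $1$ otherwise.

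Second, we remove the sharing. Let $n$ be the number of units so far, and give the $j$-th occurrence of $w_i$ its own free weight $w_{ij}$. Let $I_{ij}(Z)$ be the generating function of the activation at its source. Its target has no other input and shows $Zw_{ij}I_{ij}(Z)$. With delay lines and a single new connection of weight $w_i$, none of which feed back, we form a signal with generating function
$$\Delta_i(Z)=Z\sum_j(w_i-w_{ij})Z^{jn}I_{ij}(Z).$$
By Cayley–Hamilton, each non-zero $I_{ij}$ vanishes at $0$ to order less than $n$. The non-zero summands therefore have different orders. Hence $\Delta_i=0$ exactly when, for each $j$, either $w_{ij}=w_i$ or $I_{ij}=0$. If all $\Delta_i$ vanish, the activations are those of the network with shared weights $w$.

Third, we enforce $\Delta_i=0$. If there are now $n'$ units, $\Delta_i$ is a rational function whose numerator has degree less than $n'$. For $\lambda=2,\dots,n'+1$ add a unit with a self-connection of weight $\lambda$, whose activation $f_t$ has generating function $Z\Delta_i(Z)/(1-\lambda Z)$. Require both $1+f_t$ and $1-f_t$ to be eventually positive. Then $f_t$ is bounded, so its generating function has no pole at $1/\lambda$. The numerator of $\Delta_i$ thus has $n'$ zeros and vanishes. Conversely, these requirements hold when $\Delta_i=0$.

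Finally, suppose there are $L$ required signals. Subdivide every hidden connection into $L$ connections, the added ones having weight $1$. The old units are now active only at multiples of $L$. Delay the $i$-th signal by $i$ steps, and send the negative of the sum to the $\Theta$-unit. Its output is eventually $0$ exactly when all the signals are eventually positive. ∎

**Lemma 7** *For every parametric recurrence $u_t(w_1,\dots,w_r)$ there are a fully trainable linear network and a task with the following property. The traces of $A$ in the solutions are exactly the first coordinates of those $w$ for which $u_t(w)>0$ for almost all $t$. For any integer $e$, two more examples restrict the solutions to those of trace $e$.*

*Proof.* Let $\chi(Y)$ be the characteristic polynomial of the given recurrence, and put $n=r+\deg\chi$. Subtract from $Y^n-w_1Y^{n-1}-\dots-w_rY^{n-r}$ its remainder modulo $\chi$. The result is a multiple of $\chi$ with the same $r+1$ leading coefficients. So $u$ satisfies a recurrence of order $n$ with coefficients $C_i(w)$, where $C_i=w_i$ for $i\le r$. Let $d_0$ bound the degrees of $C_1,\dots,C_n,u_0,\dots,u_{n-1}$.

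Take $n$ hidden units, a designated input $0$, and an input $(\nu,i)$ for every monomial $\nu$ of degree at most $d_0$ and every $1\le i\le n$. The impulse responses $f^j_t=c\cdot A^tBe_j$ satisfy the common recurrence $f_{t+n}=\sum_i\chi_if_{t+n-i}$ given by the characteristic polynomial of $A$. In particular $\chi_1=\operatorname{tr}A$. Conversely, a companion matrix realizes any family of sequences with a common recurrence of order $n$.

Every integer linear form $L$ in the $f^j_t$ is the input of the $\Theta$-unit at the end of some finite input sequence. Using $L$ and $-L$, we can therefore impose $L>0$ by one example and $L=0$ by two. We first impose
$$f^{\nu,i}_t=0\quad(t<n,\ t\ne n-i),\qquad f^{\nu,i}_{n-i}=f^{\nu,1}_{n-1}.$$
Write $[\nu]$ for $f^{\nu,1}_{n-1}$, and extend $[\,\cdot\,]$ linearly to polynomials. Then $f^{\nu,i}_n=\chi_i[\nu]$. We further impose $[1]>0$ and
$$[w_i\nu]=f^{\nu,i}_n\ \ (i\le r,\ \deg\nu<d_0),\qquad [C_i]=f^{1,i}_n\ \ (i\le n),\qquad f^0_t=-[u_t]\ \ (t<n).$$

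Given a configuration fitting these examples, put $w=(\chi_1,\dots,\chi_r)$. Induction on the degree gives $[\nu]=[1]\,\nu(w)$. Hence $\chi_i=C_i(w)$ for all $i$, and $f^0_t=-[1]\,u_t(w)$ for all $t$. The same formulas, with $[1]=1$, produce a fitting configuration from any $w$. So $T_0$ asks precisely that $u_t(w)$ be eventually positive. The equation $[w_1]=e[1]$ fixes the trace. ∎

### 3.3 THE OSCILLATOR MODULES

Fix $P(z,s,s',x)$ with $x=(x^1,\dots,x^l)$. Put $m=4l+10$ and $M=200(1+\deg P)$. We use real *frequencies* $\alpha,\gamma,\beta_1,\dots,\beta_m$ and, at time $t$, the quantities
$$a=\sin\pi t\alpha,\qquad g=\sin\pi t\gamma,\qquad b_j=\sin\pi t\beta_j,\qquad Q=\frac{g^6}{a^5},\qquad y_j=\frac{b_j}{aQ}.$$
Divide $y_3,\dots,y_m$ into groups of four. In the following formulas $s,s',x^1,\dots,x^l$ stand for the sums of squares of these groups. Define
$$\Lambda(v,T)=\Bigl(1+\frac{v^2}{3600}\Bigr)\Bigl(\frac{v^{60}}{T^2}-1\Bigr)^2,\qquad \Psi(v,s,T)=(s+20)^3\Lambda(v,T)-(s+20)^2,$$
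$$E_1=\frac{t^2}{a^2}\Bigl(\frac{Q^2}{t^2}-1\Bigr)^{24}+\frac{a^2}{t^2}\sum_j\Bigl(\frac{b_j}{a}\Bigr)^{48},$$
$$E_2=P(z,s,s',x)^2+\Psi(y_1,s,Q)^2+\Psi(y_2,s',t)^2+Q^{-2}\sum_{j\ge3}y_j^{2M}.$$
With $\mu=1-(t^2a^2-10)^2-2Q^2/t^2$, our two tests are
$$F_1=1-(4-t^2a^2)E_1,\qquad F_2=1+2Q^J-\mu\,Q^JE_2 .$$
Here $J$ is even and so large that $Q^JE_2$ contains no negative power of $g$. Thus $Q^JE_2$ is defined and non-negative whenever $ta\ne0$. Finally, let $G_i=(ta)^{J'}F_i$, with $J'$ even and so large that $G_1,G_2$ are polynomials in $t,a,g,b_j,z$ divisible by $a$.

The function $\Lambda$ measures the distance from $|v|$ to $\omega=|T|^{1/30}$. As $\omega\to\infty$,
$$\Lambda(v,T)=(|v|-\omega)^2+O(1/\omega)\qquad\text{if }\Lambda(v,T)\le\tfrac14\text{ or }\bigl||v|-\omega\bigr|\le1. \tag{1}$$
Indeed, $\Lambda\le\frac14$ gives $|(v/\omega)^{60}-1|\le\min(\frac12,30/|v|)$, so $|v|-\omega=O(1)$ in both cases. Then $(v/\omega)^{60}-1=60(|v|-\omega)/\omega+O(\omega^{-2})$, which gives (1).

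**Addresses.** Write $\langle \xi\rangle\in(-\frac12,\frac12]$ for $\xi$ modulo $1$, and $\|\xi\|=|\langle \xi\rangle|$. Implied constants may depend on $P$, $z$ and the frequencies, but not on $k$ or $t$.

Let $\alpha$ be irrational. List in order those continued fraction convergents $p_k/q_k$ of $\alpha$ for which $q_k|q_k\alpha-p_k|<\frac12$; this is Minkowski's diagonal continued fraction. Of two consecutive convergents at least one is listed [Hardy and Wright, 1979, Theorem 183]. A convergent can be omitted only if the next partial quotient is $1$, and then its two neighbors have determinant $\pm1$. Thus $q_kp_{k+1}-q_{k+1}p_k=\pm1$ throughout. Put
$$\varepsilon_k=q_k\alpha-p_k,\qquad \delta_k=\varepsilon_k/q_k,\qquad H_k=q_kq_{k+1}.$$
Then $|\varepsilon_k|$ decreases, $q_{k+2}\ge2q_k$, and $q_{k+1}\varepsilon_k-q_k\varepsilon_{k+1}=\pm1$. Consequently $|\delta_k-\delta_{k+1}|=1/H_k$ and $\frac12<H_k|\delta_k|<\frac32$.

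**Digits.** For a frequency $\varphi$ write $q_k\varphi=r_k+\langle q_k\varphi\rangle$, and put
$$\rho_k=\frac{\langle q_k\varphi\rangle}{\varepsilon_k},\qquad N_k=\frac{r_{k+1}/q_{k+1}-r_k/q_k}{p_{k+1}/q_{k+1}-p_k/q_k}.$$
The last denominator is $\pm1/H_k$, so $N_k$ is an integer. Since $\rho_k\delta_k=\varphi-r_k/q_k$, we have
$$(\rho_k-N_k)\,\delta_k=(\rho_{k+1}-N_k)\,\delta_{k+1}. \tag{2}$$
Moreover $(r_k-N_kp_k)/q_k=(r_{k+1}-N_kp_{k+1})/q_{k+1}$. This number is an integer, because $q_k$ and $q_{k+1}$ are coprime. Hence $N_{k-1}p_k\equiv r_k\equiv N_kp_k\pmod{q_k}$, and the *digit*
$$c_k(\varphi)=(N_k-N_{k-1})/q_k$$
is an integer. These digits are a variant of those of [Ostrowski, 1922].

**Lemma 8** *Let $\alpha$ be irrational, and suppose that $E_1\le1$ at $t=q_k$ for almost all $k$. Then $q_k^5=O(q_{k+1})$, and $\rho_k=N_k+o(1)$ for each frequency. At the times $t=q_{k+1}\pm q_k$ we have*
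$$t|a|\to\pi,\qquad |Q|/q_k\to1,\qquad |y_j|=|c_k(\beta_j)|+O(q_k^{-1/2}),$$
$$|Q|^{1/30}=q_k^{1/30}+O(q_k^{-1/3}),\qquad t^{1/30}=q_{k+1}^{1/30}+O(q_k^{-1/3}).$$

*Proof.* At $t=q_k$ the ratio $t/|a|$ has the order of $H_k$. So $E_1\le1$ gives
$$\frac{|Q|}{t}=\Bigl|\frac ga\Bigr|^6\frac{|a|}{t}=1+O(H_k^{-1/12}),\qquad \frac{b_j}{a}=O(H_k^{1/24}). \tag{3}$$
In particular $g\to0$ along these times, and
$$\pi|\delta_k|\,\rho_k(\gamma)^6\to1,\qquad \rho_k(\beta_j)=O(H_k^{1/24}),\qquad\rho_k(\alpha)=1. \tag{4}$$
Every frequency therefore has $\rho_k=O(H_k^{1/6})$. Solving (2), first for $N_k$ and then for $\rho_k-N_k$, yields
$$N_k=O(H_k^{1/6}),\qquad \rho_k-N_k=O(H_kH_{k+1}^{-5/6}). \tag{5}$$

We now consider $\gamma$ and show that almost all of its digits are non-zero. If $c_k\ne0$, then $q_k\le|N_k-N_{k-1}|=O(H_k^{1/6})$, that is,
$$q_k^5=O(q_{k+1}). \tag{6}$$
There are infinitely many such $k$. Otherwise $N_k$ would eventually equal a constant $N$. By (2), $(\rho_k-N)\delta_k$ would then be eventually constant. It tends to $0$, so $\rho_k=N$ eventually, contrary to (4).

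Suppose that $c_k\ne0$ and $c_{k-1}=0$ for infinitely many $k$, and let $k\to\infty$ through these values. By (5) and (6), $\rho_{k-1}=N_{k-1}+O(q_k^{-3})$. As $N_{k-2}=N_{k-1}$, equation (2) gives $\rho_{k-2}=N_{k-1}+o(1)$. By (4), $|\delta_{k-2}/\delta_{k-1}|\to1$, and so $q_k=O(q_{k-2})$. This rules out (6) at the index $k-2$, so $c_{k-2}=0$ as well. Applying (2) again gives $\rho_{k-3}=N_{k-1}+o(1)$, and hence $|\delta_{k-3}/\delta_{k-1}|\to1$. But this ratio is at least $q_{k-1}/q_{k-3}\ge2$, a contradiction.

So $c_k\neq0$ implies $c_{k-1}\neq0$ for all large $k$. Hence almost all digits of $\gamma$ are non-zero, and (6) holds throughout. By (5), $\rho_k=N_k+o(1)$ for every frequency.

Finally let $t=q_{k+1}\pm q_k$. For each frequency $\varphi$, the numbers $|\sin\pi t\varphi|$ and $|\sin\pi q_k\varphi|$ differ by at most
$$\pi\|q_{k+1}\varphi\|=O(q_{k+1}H_{k+1}^{-5/6})=O(q_{k+1}^{-4}).$$
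Also $q_{k+1}|\varepsilon_k|\to1$, and $|g|\ge|a|$ at time $q_k$ for large $k$. So $|a|$, $|g|$ and $|Q|$ at time $t$ agree with their values at time $q_k$ up to factors $1+O(q_{k+1}^{-3})$. This gives $t|a|\to\pi$ and, by (3), $|Q|=q_k(1+O(H_k^{-1/12}))$. Both estimates of thirtieth roots now follow from (6).

For $\varphi=\beta_j$ we have $(1+|\rho_k|)^3\varepsilon_k^2\to0$. Expanding the sines gives $|b_j/a|=|\rho_k|+o(1)=|N_k|+o(1)$ at time $t$. This is $O(H_k^{1/24})$, so dividing by $|Q|$ gives $|y_j|=(|N_k|+o(1))/q_k$. It remains to note that $N_k=c_kq_k+N_{k-1}$, with $N_{k-1}=O(q_k^{1/3})$ by (5). ∎

We will use the following *rounding estimate*. Suppose that at these times $y_j=O(q_k^{1/M})$ for $j\ge3$. Then $s,s',x$ are $O(q_k^{2/M})$, and replacing each $y_j$ by $c_k(\beta_j)$ changes them by $O(q_k^{-1/3})$. It changes $P(z,s,s',x)$ by $o(1)$, because this is a polynomial of degree less than $M/100$ in the $|y_j|$.

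### 3.4 THE EQUIVALENCE

**Proposition 9** *If for some frequencies $G_1>0$ and $G_2>0$ for almost all $t$, then there is a $3$-chain at $z$.*

*Proof.* Since $a$ divides $G_1$, we have $a\ne0$ for almost all $t$. So $\alpha$ is irrational, and $F_1,F_2$ are eventually positive. At $t=q_k$ we have $4-t^2a^2>4-\pi^2/4>1$. Hence $E_1\le1$ there for large $k$, and Lemma 8 applies.

At $t=q_{k+1}+q_k$ the lemma gives $|Q|\to\infty$ and $\mu\to1-(\pi^2-10)^2>\frac12$. So $F_2>0$ implies $E_2\le6$ for large $k$. In particular $y_j=O(q_k^{1/M})$ for $j\ge3$. Let $s_k,s_k',x_k$ be the values of $s,s',x$ obtained by replacing $y_j$ by $c_k(\beta_j)$. They consist of natural numbers, and by the rounding estimate $|P(z,s_k,s'_k,x_k)|\le3$ for large $k$. It remains to prove that $s_k'=s_{k+1}$ eventually.

The bound $|\Psi(y_1,s,Q)|\le3$ says that $\Lambda(y_1,Q)$ is within $3(s+20)^{-3}$ of $(s+20)^{-1}$. In particular it is less than $\frac1{16}$. By (1) and Lemma 8 it equals $(|c_k(\beta_1)|-q_k^{1/30})^2+O(q_k^{-1/30})$. So $|c_k(\beta_1)|$ is the integer nearest to $q_k^{1/30}$, and
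$$\Bigl|\,\|q_k^{1/30}\|^2-\frac1{s_k+20}\Bigr|\le\frac3{(s_k+20)^3}+O(q_k^{-1/30}).$$
The same argument for $\Psi(y_2,s',t)$ gives
$$\Bigl|\,\|q_{k+1}^{1/30}\|^2-\frac1{s'_k+20}\Bigr|\le\frac3{(s'_k+20)^3}+O(q_k^{-1/30}).$$
Compare the second inequality with the first at $k+1$. If $s'_k\ne s_{k+1}$ and $\sigma=20+\min(s_k',s_{k+1})$, then
$$\frac1{2\sigma^2}\le\frac6{\sigma^3}+O(q_k^{-1/30}).$$
As $\sigma\ge20$, this gives $\sigma^{-2}=O(q_k^{-1/30})$. But $\sigma^2=O(q_k^{4/M})=O(q_k^{1/50})$, so it is impossible for large $k$. Dropping finitely many terms leaves a $3$-chain. ∎

**Proposition 10** *If there is a $1$-chain at $z$, then for some frequencies $G_1>0$ and $G_2>0$ for almost all $t$. If the chain grows at most polynomially, we can even have $G_1,G_2\ge2^{-t}$ for almost all $t$.*

*Proof.* **The addresses.** Write $s_k$, $s_{k+1}$ and the entries of $x_k$ as sums of four squares of integers $c_{k,3},\dots,c_{k,m}$. Start from $q_{-1}=0$ and $q_0=1$. For $k\ge1$ put
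$$v_k=(2q_{k-1})^7\bigl(1+\max_{j\ge3}|c_{k,j}|\bigr)^M ,$$
and let $q_k$ be the least integer that is congruent to $q_{k-2}$ modulo $q_{k-1}$ and is at least $(v_k+(s_k+20)^{-1/2})^{30}$. Then, for $j\ge 3$,
$$q_k\ge(2q_{k-1})^{210},\qquad |c_{k,j}|\le q_k^{1/(30M)},\qquad q_k^{1/30}=v_k+(s_k+20)^{-1/2}+O(q_k^{-1/2}). \tag{7}$$
Let $\alpha\in(0,1)$ have the partial quotients $(q_k-q_{k-2})/q_{k-1}$. They are at least $2$ and tend to infinity. So the $q_k$ are exactly the denominators listed in Section 3.3.

**The other frequencies.** Given integers $c_k$ with $c_kq_k=O(H_k^{1/6})$, consider $\varphi=\sum_{i\ge1}c_i\varepsilon_i$ and $N_k^*=\sum_{i\le k}c_iq_i$. Since $q_k\varepsilon_i\equiv q_i\varepsilon_k\pmod1$,
$$q_k\varphi\equiv N_k^*\varepsilon_k+q_k\sum_{i>k}c_i\varepsilon_i=\bigl(N_k^*+O(H_kH_{k+1}^{-5/6})\bigr)\varepsilon_k\pmod 1 .$$
The right side tends to $0$, so $\rho_k(\varphi)=N_k^*+o(1)$.

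Define $\beta_j$ in this way from the $c_{k,j}$, with $c_{k,1}=v_k$ and $c_{k,2}=v_{k+1}$. By (7),
$$\rho_k(\beta_j)=O(q_kq_{k+1}^{1/30})=o(H_k^{1/24}).$$
Define $\gamma$ in the same way, choosing its $c_k$ successively so that $|N_k^*-(\pi|\delta_k|)^{-1/6}|\le q_k$.

**The times to be checked.** If $t|a|>4$, then $4-t^2a^2<0$ and $\mu<0$, so $F_1,F_2\ge1$. Every other large $t$ has $t\|t\alpha\|\le\frac32$. We claim that it is of one of two kinds:

(i) $(t,\langle t\alpha\rangle)=n\,(q_k,\varepsilon_k)$ for some $k$ and some integer $n$;

(ii) $t=q_{k+1}\pm q_k$ for some $k$.

Let $\varepsilon=\langle t\alpha\rangle$ and $q_k\le t<q_{k+1}$. If the integer $t\varepsilon_k-q_k\varepsilon$ is zero, we have (i). Otherwise $1\le t/q_{k+1}+3q_k/(2t)$, so $q_i/2\le t\le3q_i$ for $i=k$ or $i=k+1$. Write
$$(t,\varepsilon)=n(q_{i-1},\varepsilon_{i-1})+n'(q_i,\varepsilon_i)$$
with integers $n,n'$. Cramer's rule gives $|n|=q_i|\varepsilon|+o(1)$ and $|n'|=t/q_i+o(1)$, and both are bounded. Hence $n'\neq0$ and $|nn'|\le\frac32+o(1)$. So either $n=0$ or $|n|=|n'|=1$, which proves the claim. Each $k$ accounts for only finitely many of these times.

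**Times of kind (i).** Here $n^2q_k|\varepsilon_k|\le\frac32$, so $n\varepsilon_k=O(H_k^{-1/2})$. For each frequency,
$$t\varphi\equiv n\varepsilon_k\rho_k=O(H_k^{-1/3})\pmod 1.$$
Thus $|\sin\pi t\varphi|=\pi|n\varepsilon_k\rho_k|\,(1+O(H_k^{-2/3}))$. It follows that $t/|a|$ has the order of $H_k$, that $b_j/a=o(H_k^{1/24})$, and that
$$Q^2/t^2=1+O(q_kH_k^{-1/6})=1+o(H_k^{-1/12}).$$
Therefore $E_1\to0$, and $\mu<0$ eventually. So $F_1\ge\frac12$ and $F_2\ge1$ at all large times of this kind.

**Times of kind (ii).** The case $n=1$ above shows that Lemma 8 applies. The integers $N_k$ and $N_k^*$ both equal $\rho_k+o(1)$, so they agree eventually. Hence $c_k(\beta_j)=c_{k,j}$ for large $k$. Since $t^2a^2\to\pi^2>4$, we have $F_1\ge1$.

By (7) and the rounding estimate, the first term of $E_2$ is at most $1+o(1)$, and the last term tends to $0$. By (1), (7) and Lemma 8,
$$\Lambda(y_1,Q)=\frac1{s_k+20}+O(q_k^{-1/30}),\qquad \Lambda(y_2,t)=\frac1{s_{k+1}+20}+O(q_k^{-1/30}).$$
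Both values of $\Psi$ are thus $O(q_k^{6/M-1/30})=o(1)$. So $E_2\le2$ eventually, and since $\mu\le1$ we get $F_2\ge1$.

Altogether $G_i\ge\frac12(ta)^{J'}>0$ for almost all $t$. If the chain grows polynomially, our choice of $v_k$ gives $q_{k+1}\le q_k^C$ for some $C$ and all large $k$. For $q_k\le t<q_{k+1}$, the best approximation property of convergents then gives
$$|a|\ge2\|t\alpha\|\ge2|\varepsilon_k|\ge 1/q_{k+1}\ge t^{-C}.$$
Hence $G_i\ge2^{-t}$ eventually. ∎

**Proof of Theorem 1.** Parametric recurrences are closed under sums and products, by taking direct sums and Kronecker products of companion matrices and applying Cayley–Hamilton. They are also closed under interleaving, by taking the characteristic polynomial $\chi(Y^2)\chi'(Y^2)$, where $\chi,\chi'$ belong to the two sequences. They include $t$, $2^{-t}$, and
$$R_t(w)=(1+w^2)^t,\qquad S_t(w)=\operatorname{Im}(1+\mathrm iw)^{2t}=R_t(w)\sin\pi t\varphi,\qquad\text{where }\varphi=\tfrac2\pi\arctan w .$$
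Every sequence $\sin\pi t\varphi$ arises in this way from a real $w$.

Give each frequency its own parameter $w$. Multiplying $G_1$ and $G_2$ by large powers of the positive numbers $R_t(w)$ turns them into parametric recurrences with the same signs. Let $u$ be their interleaving. With $P$ from Lemma 5(a), Propositions 9 and 10 show that 1 implies 2.

Lemma 6 shows that 2 implies 3, and clearly 3 implies 4. In any network, the weights giving output $0$ at time $t$ form a semialgebraic set whose description is computable from the network and $t$. The configurations realizing $T_0$ therefore form an arithmetical set. So 4 implies 1. ∎

**Proof of Theorem 2 and Corollary 3.** The last argument is uniform in the network and also covers examples. So the loading problem is in $\Sigma^1_1$. For hardness take a $\Sigma^1_1$-complete set $X\subseteq\mathbb N$ and its recurrence from Theorem 1. To ask whether $e\in X$, preset the weight $z$ to $e$ in Lemma 6, or fix the trace to $e$ in Lemma 7.

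For the corollary, let $X$ be the set of reals that are not hyperarithmetical. In Lemma 6 the weight $z$ must lie in $X$. In Lemma 7 the trace of $A$ must lie in $X$, and hence so must some diagonal weight. ∎

**Proof of Theorem 4.** For hardness, take $P$ from Lemma 5(b) for a $\Sigma^0_2$-complete set $X$. Form $u$ as above from $G_1-2^{-t}$ and $G_2-2^{-t}$. By Propositions 9 and 10, $e\in X$ if and only if $u_t(e,w)\ge0$ eventually for some $w$. Now apply Lemmas 6 and 7.

For the upper bound, note that output $0$ at a given time is now a closed condition on the weights. For a positive integer $b$, let $K_{b,T}$ be the set of configurations that

- have all free weights in $[-b,b]$,
- fit the examples, with margin at least $1/b$ in every strict inequality, and
- respond to the pulse with output $0$ at all times $b\le t\le T$.

These sets are compact and decrease with $T$. The task is therefore loadable exactly when, for some $b$, every $K_{b,T}$ is non-empty. Non-emptiness is decidable [Tarski, 1951], so this is a $\Sigma^0_2$ condition. For such a $b$, an oracle for the halting problem decides whether a closed rational box meets $\bigcap_TK_{b,T}$. Repeated bisection then computes a solution. ∎

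## 4 CONCLUSIONS

The loading problem of [Wiklicky, 1994] is as hard as its logical form permits, and much harder than the diophantine problem used there. For general networks this does not depend on the rule at a tie, since $1-\Theta(-\xi)$ converts one rule into the other.

The other hardness results for training that we know of are arithmetical. Feed forward training is $\exists\mathbb R$-complete [Abrahamsen *et al.*, 2021]. It becomes undecidable with sine activations, but stays within $\Sigma^0_3$ for effectively continuous ones [Hankala *et al.*, 2023].

The same is true of the nearest results on dynamical systems. Positivity and ultimate positivity are undecidable for polynomial maps [Moosbrugger, 2026], which in our terms have $\Pi$-units inside the loop. For linear systems, multiple reachability from an algebraic set is undecidable by Hilbert's tenth problem [Karimov *et al.*, 2024]. That paper also uses the standard passage from polynomial conditions to linear recurrences that we used above.

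On the positive side, [Baier *et al.*, 2022] show that for non-degenerate parametric Markov chains, the parameters satisfying a prefix-independent $\omega$-regular property form a computable semialgebraic set, up to a null set. Our construction takes place inside a null set, since Lemma 8 forces $\alpha$ to be exceptionally well approximable.

Several of our tools have earlier sources. Real weights serve as oracles in [Siegelmann and Sontag, 1994], where nonlinear feedback extracts their digits. Irrational rotations and Ostrowski digits are used to encode arithmetic in [Hieronymi and Tychonievich, 2014] and [Hieronymi *et al.*, 2021], by formulas with alternating quantifiers. In our setting the encoding has to be enforced and read through the eventual sign of a single linear recurrence.

Wiklicky relates unsolvability to the ability of networks to simulate Turing machines. Our hidden units only add, and the difficulty comes from the approximation properties of their weights. Both the threshold and the infinite horizon are needed. With examples alone, loading is decidable by Tarski's theorem. It is also decidable if the $\Theta$-unit is replaced by a $\Sigma$-unit, since a recurrence of order $n$ is eventually zero exactly when it vanishes for $n\le t<2n$. Our networks are very large and rely on exact real weights, and we make no claim about small networks or approximate training.

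## References

[Abrahamsen *et al.*, 2021] Mikkel Abrahamsen, Linda Kleist, and Tillmann Miltzow. Training neural networks is $\exists\mathbb R$-complete. arXiv:2102.09798, 2021.

[Baier *et al.*, 2022] Christel Baier, Florian Funke, Simon Jantsch, Toghrul Karimov, Engel Lefaucheux, Joël Ouaknine, David Purser, Markus A. Whiteland, and James Worrell. Parameter synthesis for parametric probabilistic dynamical systems and prefix-independent specifications. In *CONCUR 2022*, LIPIcs 243, 2022.

[Davis, 1973] Martin Davis. Hilbert's tenth problem is unsolvable. *Amer. Math. Monthly*, 80:233–269, 1973.

[Hankala *et al.*, 2023] Teemu Hankala, Miika Hannula, Juha Kontinen, and Jonni Virtema. Complexity of neural network training and ETR: Extensions with effectively continuous functions. arXiv:2305.11833, 2023.

[Hardy and Wright, 1979] G. H. Hardy and E. M. Wright. *An Introduction to the Theory of Numbers*. Fifth edition, Oxford University Press, 1979.

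[Hieronymi and Tychonievich, 2014] Philipp Hieronymi and Michael Tychonievich. Interpreting the projective hierarchy in expansions of the real line. *Proc. Amer. Math. Soc.*, 142:3259–3267, 2014.

[Hieronymi *et al.*, 2021] Philipp Hieronymi, Danny Nguyen, and Igor Pak. Presburger arithmetic with algebraic scalar multiplications. *Logical Methods in Computer Science*, 17(3), 2021.

[Karimov *et al.*, 2024] Toghrul Karimov, Edon Kelmendi, Joël Ouaknine, and James Worrell. Multiple reachability in linear dynamical systems. arXiv:2403.06515, 2024.

[Moosbrugger, 2026] Marcel Moosbrugger. Positivity is undecidable for polynomial maps. arXiv:2612.22225, 2026.

[Moschovakis, 2009] Yiannis N. Moschovakis. *Descriptive Set Theory*. Second edition, American Mathematical Society, 2009.

[Ostrowski, 1922] Alexander Ostrowski. Bemerkungen zur Theorie der Diophantischen Approximationen. *Abh. Math. Sem. Univ. Hamburg*, 1:77–98, 1922.

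[Siegelmann and Sontag, 1994] Hava T. Siegelmann and Eduardo D. Sontag. Analog computation via neural networks. *Theoretical Computer Science*, 131:331–360, 1994.

[Tarski, 1951] Alfred Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[Wiklicky, 1994] Herbert Wiklicky. On the non-existence of a universal learning algorithm for recurrent neural networks. In *Advances in Neural Information Processing Systems 6*, pages 431–436, 1994.
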